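# Minimum Cut with Deletions: Two Passes Need Θ(n log³ n) Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi and Dudeja [SOSA'21] showed that two passes and $O(n\log n)$ bits suffice to compute an exact minimum cut of a simple graph whose edges arrive in a stream. They remarked that edge deletions can be handled at a polylogarithmic cost in space.

We determine this cost. Any randomized two-pass algorithm that computes the minimum cut value of a simple graph under insertions and deletions needs $\Omega(n\log^3 n)$ bits, and this is tight. The first pass alone needs this much space, even when the second pass may use $n^{1.001}$ bits. The best previous lower bound was $\Omega(n\log n)$. We also show that a third pass brings the space back to $O(n\log n)$ bits. Together with known lower bounds, this settles the randomized space complexity of the problem for every constant number of passes.

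## 1 Introduction

A *dynamic stream* is a sequence of edge insertions and deletions on $n$ fixed vertices. Throughout this paper, the graph is unweighted and stays simple at all times. An algorithm reads the same stream in each pass and must report the minimum cut value of the final graph.

Without deletions, the problem is well understood. One pass requires $\Omega(n^2)$ bits [16]. Following Rubinstein, Schramm, and Weinberg [14], Assadi and Dudeja [2] gave a two-pass algorithm with $O(n\log n)$ bits, based on the 2-out contractions of [5]. Zhang [17, Corollary 6.3] recently proved that any constant number of passes requires $\Omega(n\log n)$ bits, even for deciding connectivity.

For dynamic streams, [2, Remark 2.5] gives two passes and $O(n\cdot\mathrm{polylog}(n))$ bits. To our knowledge, no lower bound beyond Zhang's was known. Deletions are known to be costly for other problems: Nelson and Yu [13] proved that finding a spanning forest in *one* pass takes $\Omega(n\log^3 n)$ bits, and [3] gives multi-pass lower bounds for minimum spanning trees in weighted graphs.

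**Our Results.** We show exactly how far the remark in [2] can be improved. We start with the upper bounds.

**Theorem 1.** *There are randomized algorithms that, with probability at least $2/3$, find a minimum cut and its value in a simple $n$-vertex graph given as a dynamic stream, using (i) three passes and $O(n\log n)$ bits, or (ii) two passes and $O(n\log^3 n)$ bits.*

Part (ii) only makes the polylogarithmic factor of [2] explicit. Part (i) combines the contraction approach with a cheap two-pass sampler and a recent theorem of Chen and Chen [4]. Our main result is that part (ii) is optimal.

**Theorem 2.** *There is a constant $\varepsilon>0$ such that the following holds for all large $n$. No randomized two-pass algorithm computes the minimum cut value of simple $n$-vertex graphs in dynamic streams with probability at least $2/3$, using at most $\varepsilon n\log^3 n$ bits in its first pass and $n^{1.001}$ bits in its second.*

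The randomized space complexity of the minimum cut value in simple graphs is therefore as follows.

| Passes | Insertions only | Insertions and deletions |
|---|---|---|
| 1 | $\Theta(n^2)$ [16] | $\Theta(n^2)$ [16] |
| 2 | $\Theta(n\log n)$ [2, 17] | $\Theta(n\log^3 n)$ (Theorems 1 and 2) |
| any constant $\ge 3$ | $\Theta(n\log n)$ [2, 17] | $\Theta(n\log n)$ (Theorem 1 and [17]) |

The two-pass $O(n\log n)$ bound has also been quoted for dynamic streams [12, Theorem 4.3]. It is proved in [2] only for insertions, and Theorem 2 shows that it does not extend.

The closest work to our proof is that of Yu [15]. He proved a lower bound for a decision version of the universal relation problem [11] and applied it to distributed sketching. We need a robust, information-theoretic form of his bound (Lemma 3.9). We also face two further difficulties: the algorithm has a second pass, and its memory is shared by many instances that all depend on the same cut.

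**Perspective: What the First Pass Must Do.** The algorithm of [2] spends its first pass grouping vertices that lie on the same side of a minimum cut. Our reduction shows that, on our instances, every algorithm must do something similar. Its first-pass memory, together with the deleted edges and some side information, narrows the cut down from $2^{\Omega(n)}$ candidates to $2^{n^{0.999}}$. The factor $\log^3 n$ is the price of placing almost every vertex correctly in one pass.

## 2 A Three-Pass Algorithm for Minimum Cut

This section proves Theorem 1. We write $d_v$ for the degree of $v$, and logarithms are in base 2.

We use deterministic sparse recovery. A changing subset of a universe of size $\mathrm{poly}(n)$ can be summarized in $O(q\log n)$ bits and recovered whenever its final size is at most $q$. It suffices to store its size and its first $q$ power sums modulo a large prime. We also use the following result, which extends work of Holm et al. [8].

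**Proposition 2.1** ([4]). *Suppose each vertex $v$ of a simple $n$-vertex graph independently picks a uniformly random set of $\min\{2,d_v\}$ incident edges. Then the expected number of edges joining different components of the picked subgraph is $O(n)$.*

Let $L=\lceil4\log n\rceil$ and $U=2^L$, and let $C$ be a large constant. One $Cn$-wise independent hash function, stored in $O(n\log n)$ bits, gives each ordered pair $(v,u)$ a uniform *value* $h(v,u)\in[U]$ and a uniform four-bit *tag*. The *level* of the pair is $\lceil\log h(v,u)\rceil$. Every vertex of degree at least 3 *picks* the edges to its two neighbors of smallest value.

**Algorithm 1.** A three-pass algorithm for dynamic streams.

- **First pass:** Compute all degrees. For each $v$ and $\ell$, compute the XOR of the tags of the level-$\ell$ neighbors of $v$. Let $\ell_v$ be the second smallest level with nonzero XOR, or $L$ if there is no such level.
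- **Second pass:** Recover all pairs $(v,u)$ such that $u$ is a neighbor of $v$ of level at most $\ell_v$. These include all picked edges.
- **Third pass:** Recover all edges between different components of the picked subgraph, and contract the components. Return the better of a minimum cut of the contracted graph, if it has one, and a vertex of minimum degree.

If a set to be recovered has more than $Cn$ elements, return a vertex of minimum degree.

The algorithm uses $O(n\log n)$ bits and always returns a cut with its true value. Its analysis rests on two lemmas.

**Lemma 2.2.** *The set in the second pass has expected size $O(n)$, with a constant independent of $C$.*

**Lemma 2.3.** *For every $\alpha>0$ and all large enough $C$ and $n$, the picks are jointly within total variation distance $\alpha$ of independent uniform picks.*

*Proof of Theorem 1.* Suppose first that the picks are independent and uniform. Split each vertex of degree 2 into two leaves and apply Proposition 2.1. Leaves create no connections between other vertices, and at most $2n$ edges meet vertices of degree at most 2. So the set in the third pass has expected size $O(n)$.

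If the minimum cut value $\lambda$ equals the minimum degree, the answer is correct. Otherwise, fix a minimum cut and let $c_v$ count its edges at $v$. As in [2, 5], neither side is a singleton, so minimality gives $c_v\le d_v/2$. Also $\sum_v c_v/d_v\le2$. Hence no edge of the cut is picked with probability at least
$$\prod_{v:\,d_v\ge3}\Big(1-\frac{3c_v}{2d_v}\Big)^2\ge\exp\Big(-6\sum_v \frac{c_v}{d_v}\Big)\ge e^{-12}.$$
By the two lemmas and Markov's inequality, Algorithm 1 succeeds with probability at least $e^{-12}-\alpha-O(1/C)=\Omega(1)$. Taking the best of $O(1)$ parallel runs proves (i).

For (ii), replace the first two passes by one. For each $v$ and $\ell$, run $O(\log n)$-sparse recovery on the neighbors of $v$ of level at most $\ell$. This takes $O(n\log^3n)$ bits. By a Chernoff bound, with high probability every $v$ of degree at least 3 has such a set of size between 2 and $O(\log n)$, which reveals its picks. ∎

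### Size of the Sample: Proof of Lemma 2.2

Fix $v$. Its values and tags are fully independent. Fix a level $\ell$ and put $x=d_v2^\ell/U$, so that $v$ has at most $x$ neighbors of this level in expectation.

Suppose $x\ge4$, and condition on a particular neighbor having level $\ell$. This neighbor is included only if at most one lower level has nonzero XOR. Let $j=\lfloor\frac12\log x\rfloor$. Each of the levels $\ell-1,\dots,\ell-j$ is empty with probability at most $e^{-\sqrt x/4}$, and nonempty levels have independent uniform XORs. So the inclusion probability is at most
$$je^{-\sqrt x/4}+j\,16^{-(j-1)}=O(x^{-2}\log x).$$
Since $x$ doubles from one level to the next, the levels contribute $O(1)$ pairs in total. ∎

### Limited Independence: Proof of Lemma 2.3

We adapt Indyk's analysis of min-wise hashing [10]. Ties among the neighbors of a vertex occur with total probability $O(1/n)$, so we ignore them.

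An *outcome* specifies, for each of the $n'$ picking vertices $v$, its two picks and their values $x_v<y_v$. It occurs when these $2n'$ values are as specified and every other neighbor of each $v$ has value above $y_v$. Put $\mu=\sum_v(d_v-2)y_v/U$ and $K=(C-2)n$. By the Bonferroni inequalities, the probabilities of the outcome under limited and full independence differ by at most $U^{-2n'}\mu^K/K!$.

Under full independence $\mathbb E\mu\le3n$, so $\mu\le An$ except with probability $3/A$. Moreover,
$$\sum_{\text{outcomes}}U^{-2n'}e^{-\mu}\le\prod_v\Big(\frac{d_v^2}{U^2}\sum_{y\ge1}ye^{-(d_v-2)y/U}\Big)\le\prod_v\frac{d_v^2}{(d_v-2)^2}\le9^n.$$
The total difference over outcomes with $\mu\le An$ is thus at most $9^ne^{An}(An)^K/K!$. This is $o(1)$ when $C$ is large in terms of $A$. Taking $A=6/\alpha$ proves the lemma. ∎

## 3 A Two-Pass Lower Bound for Minimum Cut

We now prove Theorem 2. Our graphs have two well-connected sides. Many vertices belong to a side only through a few edges that survive a large number of deletions. The cut value depends on edges that appear early in the stream, and the algorithm can tell which of these matter only if it already knows the sides.

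Let $a$ be the largest even integer with $2a^{1000}\le n$, and set
$$m=a^{1000}=\Theta(n),\qquad w=a^{500},\qquad g=m/a.$$
To draw a *thin subset* of a set $A$, choose an integer $r\in[w^{0.05},w^{0.1}]$ with probability $\pi(r)$ proportional to $1/r$. Then take a uniform $r$-subset of $A$, or all of $A$ if $|A|<r$. Note that $\pi(r)=O(1/(r\log w))$.

**Definition 3.1.** *In the* Hidden-Sides *problem, the following are drawn independently and uniformly:*

- *a binary $m\times m$ matrix $S$, whose rows we view as sets $S_i\subseteq[m]$;*
- *a partition $P=(P_0,P_1)$ of the columns;*
- *a set $D$ of $m/2$ rows, with complement $J$;*
- *for each row $i$, a side $z_i\in\{0,1\}$ and a window $W_i$ of $w$ columns.*

*For $i\in D$, let $R_i=S_i\cap P_{z_i}$. For $i\in J$, let $R_i$ be an independently drawn thin subset of $S_i\cap W_i\cap P_{z_i}$. Put $T_i=S_i\setminus R_i$.*

*Alice receives $S$. Bob receives $D$, $P$, $z_D$, and all sets $T_i$. Alice sends one message, possibly using public randomness. Bob must output a list of at most $2^g$ vectors that contains $z_J$ with probability at least $0.999$.*

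**Proposition 3.2.** Hidden-Sides *requires a message of $\Omega(m\log^3m)$ bits.*

**Lemma 3.3.** *Suppose a two-pass algorithm computes the minimum cut value in dynamic streams with probability $2/3$, using $s\le n^{1.001}$ bits in the first pass and $n^{1.001}$ bits in the second. Then* Hidden-Sides *has a protocol with an $O(s)$-bit message.*

These two statements imply Theorem 2. We prove the reduction first.

### Eliminating the Second Pass: Proof of Lemma 3.3

**Proof Strategy:** The cut value will reveal a parity of $k$ early edges. An algorithm with small memory can predict only the parities in some low-dimensional subspace, and Bob can compute this subspace from the first pass. He lists every side vector whose parities usually fall in the subspace. We show that this list is short.

**Details of the proof.** Set $t=a^{20}$, $k=a^4$, and $\sigma=a^{-4}$. Divide the rows into fixed blocks of size $t$. A *pair* is a set of two rows in the same block. Let $X$ be a uniformly random graph whose edges are pairs, viewed also as a vector over $\mathbb F_2$.

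For $\zeta\in\{0,1\}^J$, a *$b$-pair* is a pair inside $J$ on which $\zeta$ equals $b$. Call $\zeta$ *balanced* if every block has at least $t/5$ rows of $J$ on each side. A balanced $\zeta$ defines a random set
$$B=B_0\cup e_1\cup\dots\cup e_k.\tag{1}$$
Here $B_0$ contains each $i\in J$ with $\zeta_i=0$ independently with probability $\sigma$, and $e_1,\dots,e_k$ are independent uniform 1-pairs. Let $f=\sum_j\mathbf 1_{e_j}$, where $\mathbf 1_e$ is the unit vector of the pair $e$ over $\mathbb F_2$.

Draw an instance of Hidden-Sides and an independent $X$. Draw $B$ from $z_J$, taking $B=\emptyset$ if $z_J$ is unbalanced. The vertices of our graph are the rows, the columns, and $n-2m$ spare vertices. The stream has three parts, each in a fixed order:

1. Insert the edges of $X$.
2. Insert the row–column edges given by $S$.
3. Delete the edges from each row $i$ to $T_i$, and the edges of $X$ not inside $B$. Insert one clique on $P_1$, and another on $P_0$ together with the spare vertices.

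The graph is simple at all times. Call the instance *regular* if $z_J$ is balanced, $|P_0|,|P_1|>a^{25}$, every $|R_i|\ge a^{25}$, and the $e_j$ lie in distinct blocks. This event does not involve $X$. It has probability $1-o(1)$ by standard tail bounds and because $k^2t=o(m)$.

**Claim 3.4.** *In a regular instance, the minimum cut value is*
$$\sum_{i\in e_1\cup\dots\cup e_k}\deg_{X[B]}(i)-2\sum_{j=1}^kX(e_j).$$

*Proof.* A cut that splits either clique, or separates a row $i$ from the clique on $P_{z_i}$, has at least $a^{25}$ edges. The only other cut separates side 0 from side 1. Its edges are those of $X[B]$ leaving $e_1\cup\dots\cup e_k$. The formula counts them, and their number is at most $2kt<a^{25}$. ∎

Reading an edge from a cut value and two degrees in this way goes back to Zelke [16].

Run $O(1)$ copies of the algorithm and take the majority answer. Then fix the random bits so that the error on our distribution is at most $10^{-5}$. Let $M_1,M_2,M_3$ be the memory states after the three parts of the first pass. Let $M_4$ be the state after part 1 of the second pass.

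**Claim 3.5.** *There is a subspace $\mathcal V$ of dimension at most $d=O(ma)$, determined by $(X,B,M_3)$, such that with probability at least $1-5\cdot10^{-5}$ the instance is regular and $f\in\mathcal V$.*

*Proof.* Let $\mathcal X$ be the set of graphs $X'$ that:

- agree with $X$ on all pairs not inside $B$;
- have the same degrees as $X$ inside $B$;
- take the initial state to $M_1$ in the first pass, and take $M_3$ to $M_4$ in the second.

This set is determined by $(X,B,M_3)$. Call a vector $y$ supported on the pairs inside $B$ *biased* if $\langle y,X'\rangle$ takes the same value for at least $3/4$ of all $X'\in\mathcal X$.

Condition on everything except $X[B]$, which remains uniform. Now $M_3$ is a function of $M_1$. So the sets $\mathcal X$ are exactly the classes obtained by grouping the choices of $X[B]$ according to $M_1$, $M_4$, and the degrees. There are at most $2^{s'}$ classes, where $s'=O(ma)$. The output of the algorithm is constant on each class.

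Except with probability $4\cdot10^{-5}$, the algorithm is correct on at least $3/4$ of the class. If the instance is also regular, Claim 3.4 shows that $f$ is biased.

Except with probability $2^{-20}$, the class has density at least $2^{-s'-20}$. We now use the entropy proof of Chang's lemma [9]. Take $q$ linearly independent biased vectors and extend them to a basis. For uniform $X'\in\mathcal X$, each biased parity has entropy below $5/6$, and every other parity has entropy at most 1. Subadditivity of entropy gives $q/6\le s'+20$.

Set $d=6(s'+20)$. Let $\mathcal V$ be the span of the biased vectors if its dimension is at most $d$, and $\{0\}$ otherwise. ∎

In the protocol, $X$ is public randomness and Alice sends $M_2$. For *every* $B\subseteq J$, Bob can run part 3 of the stream and compute the resulting subspace $\mathcal V(B)$.

Say that a balanced $\zeta$ *passes* if $\Pr(f\in\mathcal V(B))\ge0.9$ when $B$ and $f$ are drawn from $\zeta$ as in (1). Bob lists all vectors that pass. By Claim 3.5 and Markov's inequality, $z_J$ passes with probability at least $0.999$. It remains to bound the length of the list.

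We use the following fact, which holds because the centered conditional expectations are orthogonal projections of $F$.

**Fact 3.6.** *If $F\in[0,1]$ is a function of independent variables $Y_1,Y_2,\dots$, then $\sum_i\mathrm{Var}(\mathbb E[F\mid Y_i])\le1/4$.*

**Claim 3.7.** *For any assignment of subspaces $\mathcal V(B)$ of dimension at most $d$, at most $2^g$ vectors pass.*

*Proof.* Fix a passing $\zeta$. A *context* is a tuple $(B_0,e_1,\dots,e_{k-1})$. It *accepts* a pair $e\subseteq J$ if
$$\mathbf 1_e+\sum_{j<k}\mathbf 1_{e_j}\in\mathcal V(B_0\cup e\cup e_1\cup\dots\cup e_{k-1}).$$
Let $q(e)$ be the probability that a context drawn from $\zeta$ accepts $e$.

For a uniform 1-pair $e$, the mean of $q(e)$ is at least $0.9$. Its variance is at most $1/(4k)$, by Fact 3.6 and the symmetry of $e_1,\dots,e_k$. There are at most $mt/2$ pairs, so by Chebyshev's inequality at most $3mt/k$ of the 1-pairs have $q(e)<2/3$.

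For a 0-pair $e$, the set $B_0\cup e$ has the law of $B_0$ conditioned on $e\subseteq B_0$. Hence
$$\sigma^2q(e)=\Pr(e\subseteq B_0\text{ and the context accepts }e).$$
For a fixed context, all pairs $e\subseteq B_0$ are tested against the same subspace. The unit vectors of the accepted ones therefore lie in a space of dimension at most $d+1$, so at most $d+1$ are accepted. Thus the sum of $q(e)$ over 0-pairs is at most $(d+1)/\sigma^2=O(ma^9)$. Since $mt/k=ma^{16}$, at most $3mt/k$ of the 0-pairs have $q(e)>1/3$.

By Chernoff bounds, there are $O(\log m)$ contexts, each with $|B_0|\le2\sigma m$, whose majority accepts every pair with $q(e)\ge2/3$ and rejects every pair with $q(e)\le1/3$. Call these contexts the *description* of $\zeta$. It takes $O(\sigma m\log^2m)$ bits, and it determines the majority verdict on every pair.

Suppose $\zeta$ and $\zeta'$ have the same description, and let $H=\{i:\zeta_i=1,\ \zeta'_i=0\}$. Every pair inside $H$ is a rejected 1-pair of $\zeta$ or an accepted 0-pair of $\zeta'$. So $H$ contains at most $6mt/k$ pairs. Writing $u=|H|t/m$, convexity gives
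$$\frac mt\cdot\frac{u(u-1)}2\le\frac{6mt}k,$$
and hence $|H|\le4m/a^2$. By symmetry, $\zeta$ and $\zeta'$ differ in at most $8m/a^2$ positions. The number of passing vectors is therefore at most
$$2^{O(\sigma m\log^2m+(m/a^2)\log m)}\le2^g.\qquad∎$$

This completes the proof of Lemma 3.3. ∎

### Reducing to One Row: Proof of Proposition 3.2

**Proof Strategy:** The entries of $S$ that Bob does not know should limit him to $O(s/m)$ bits of information about a typical row. However, the positions of these entries depend on $P$, so what he learns could be tailored to $P$. This effect is real: summing vertex sketches over one side cancels all edges inside it [1]. We first replace the unknown positions by positions independent of $P$, at a small cost in list size. We then extract a very accurate decoder for a single row.

**Details of the proof.** Fix the public randomness, so that the message $M$ is a function of $S$. Suppose its length is $s\le\varepsilon m\log^3m$ for a small constant $\varepsilon$. For sets $A,C$ of matrix cells, define
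$$\Phi(A)=\mathbb H(M\mid S\text{ outside }A),\qquad \Phi(A\mid C)=\Phi(A\cup C)-\Phi(C).$$
Then $\Phi(A\mid C)=\mathbb I(M:S_{A\setminus C}\mid S\text{ outside }A\cup C)$.

The function $\Phi$ is monotone, with $\Phi(\emptyset)=0$ and $\Phi\le s$. It is submodular because the entries of $S$ are independent, so conditioning on further entries can only increase this mutual information. Consequently, for exchangeable random sets $A_1,\dots,A_q$,
$$\mathbb E\,\Phi(A_q\mid A_1\cup\dots\cup A_{q-1})\le s/q.\tag{2}$$

Define
$$A=\bigcup_{i\in D}\{i\}\times P_{z_i},\qquad A'=\bigcup_{i\in D}\{i\}\times W_i.$$
In the rows of $D$, Bob knows exactly the entries outside $A$. The set $A'$ is independent of $P$.

**Claim 3.8.** $\mathbb E\,\Phi(A'\mid A)\le5s\sqrt\eta$, *where $\eta=w/m$.*

*Proof.* Let $Q$ consist of all cells in $m\sqrt\eta$ uniformly chosen rows of $J$. We have
$$\Phi(A'\mid A)\le\Phi(Q\mid A)+\Phi(A'\mid A\cup Q).$$

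For a uniform $i\in J$, the half-row $\{i\}\times P_{z_i}$ is exchangeable with the half-rows forming $A$. By (2), its expected marginal value over $A$ is at most $2s/m$. Since $z_i$ is an independent uniform bit, the whole row has expected marginal value at most $4s/m$. Thus $\mathbb E\,\Phi(Q\mid A)\le4s\sqrt\eta$.

Now take a uniform $i\in D$ and put $C=\{i\}\times P_{z_i}$. Given $i$ and $Q$, this is a uniform subset of row $i$. Let $x$ range over the cells of this row. Then
$$\begin{aligned}\mathbb E\,\Phi(\{i\}\times W_i\mid A\cup Q)&\le\eta\,\mathbb E\sum_{x\notin C}\Phi(x\mid (C\setminus x)\cup Q)\\&=\eta\,\mathbb E\sum_{x\in C}\Phi(x\mid(C\setminus x)\cup Q)\\&\le\eta\,\mathbb E\,\Phi(\{i\}\times[m]\mid Q)\le\frac{\eta s}{m\sqrt\eta}.\end{aligned}$$
The first step uses submodularity and averages over $W_i$. The equality holds because $x\in C$ has probability $1/2$ independently of $C\setminus x$. The last line uses submodularity and (2). Summing over the $m/2$ rows of $D$ proves the claim. ∎

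**A list that ignores $A'$.** Let $\Lambda=(D,P,z_D,W_1,\dots,W_m)$. Let $N$ denote the entries of $S$ on $A'\setminus A$. Let $V$ consist of $\Lambda$, the entries of $S$ outside $A\cup A'$, and all $Y_i:=(z_i,R_i)$ for $i\in J$.

Bob's input is a function of $(V,N)$. Given $V$, the string $N$ is uniform, and Claim 3.8 gives
$$\mathbb I(M:N\mid V)=\mathbb E\,\Phi(A'\mid A)=o(g).$$
By Markov's inequality, with probability at least $0.99$ the pair $(V,M)$ has two properties:

- the conditional law of $N$ has KL divergence at most $g/4$ from uniform;
- Bob succeeds with conditional probability at least $1/2$.

For such a pair, let $p$ be his success probability when $N$ is replaced by fresh uniform bits and $M$ is left unchanged. Data processing gives $g/4\ge\frac12\log(1/p)-1$, so $p\ge2^{-g}$.

Let $\mathcal L$ be the set of vectors that appear in Bob's list with probability at least $2^{-g}$ under this replacement. Then
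$$|\mathcal L|\le2^{2g},\qquad\Pr(z_J\in\mathcal L)\ge0.99.$$
Moreover, $\mathcal L$ is determined by $M$, $\Lambda$, the sets $T_i$ for $i\in J$, and the entries outside $A'$ in the rows of $D$.

**A decoder for one row.** Any $\ell$ vertices of a hypercube span at most $\frac12\ell\log\ell$ edges [7]. By repeatedly removing a vertex of minimum degree and placing it last, we fix an order on $\mathcal L$ in which every vector has at most $2g$ earlier neighbors.

For $i\in J$, consider the two vectors that agree with $z_J$ outside coordinate $i$. The *vote* at $i$ is the $i$-th bit of whichever comes first in $\mathcal L$, or 0 if neither appears. If $z_J\in\mathcal L$, at most $2g$ votes are wrong.

Given $(\Lambda,S)$, the variables $Y_i$ are independent. Let $\hat z_i$ be the more likely vote at $i$ when all $Y_j$ with $j\ne i$ are resampled. Resampling uses only $\Lambda$ and the rows of $J\setminus\{i\}$. Hence $\hat z_i$ is a function of
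$$M,\quad\Lambda,\quad T_i\cap W_i,\quad\text{and } S\text{ outside }A'\cup(\{i\}\times W_i).\tag{3}$$

Let $\mathcal G$ be the event that $\Pr(z_J\notin\mathcal L\mid\Lambda,S)\le1/8$. It has probability at least $0.92$. Fix $(\Lambda,S)$ in $\mathcal G$. If $\hat z_i\ne z_i$, then at least one of the following holds:
$$\Pr(z_J\notin\mathcal L\mid Y_i)\ge\tfrac14,\qquad\Pr(z_J\in\mathcal L\text{ and the vote at $i$ is wrong}\mid Y_i)\ge\tfrac14.$$
The expected number of rows satisfying the first is at most 16, by Fact 3.6 and Chebyshev's inequality. For the second it is at most $8g$, by Markov's inequality. So, for a uniform $i\in J$,
$$\Pr(\mathcal G\text{ and }\hat z_i\ne z_i)\le\frac{16+8g}{m/2}=O(w^{-1/500}).\tag{4}$$

The next lemma rules out such accuracy. It is a variant of Yu's bound [15, Lemma 5]. It measures information rather than message length, and it allows the decoder to fail freely outside $\mathcal G$.

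**Lemma 3.9.** *There is an absolute constant $c_0$ such that the following holds for every fixed $\gamma>0$ and all large $w$. Let $S\subseteq[w]$ and $M$ be functions of a random variable $Z$, with $S$ uniform and $\mathbb I(M:S)\le\gamma\log^3w$. Let $P$ be a uniform partition of $[w]$ and $z$ a uniform bit, with $Z,P,z$ independent. Let $R$ be a thin subset of $S\cap P_z$, and let $T=S\setminus R$. If an event $\mathcal G$ is determined by $(Z,P)$ and has probability at least $0.9$, then every function $\hat z$ satisfies*
$$\Pr\big(\mathcal G\text{ and }\hat z(M,P,T)\ne z\big)\ge w^{-c_0\gamma}.$$

To apply it, choose $i\in J$ uniformly and identify $W_i$ with $[w]$. Let $Z$ consist of $i$, $D$, $z_D$, all windows, the matrix $S$, and the partition outside $W_i$. The set and the partition in the lemma are the restrictions of $S_i$ and $P$ to $W_i$. The message in the lemma is $M$ together with all of $Z$ except the entries on $A'\cup(\{i\}\times W_i)$.

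The partition inside $W_i$ is independent of $Z$, and the decoder has the required form by (3). By (2), the mutual information in the lemma is
$$\mathbb E\,\Phi(\{i\}\times W_i\mid A')\le2s/m\le16\varepsilon\log^3w.$$
So the probability in (4) is at least $w^{-16c_0\varepsilon}$. For small enough $\varepsilon$ this is a contradiction, which proves Proposition 3.2. ∎

### A Single Row: Proof of Lemma 3.9

**Proof Strategy:** As in [11, 15], we shrink $R$ by alternately removing elements that the message predicts and elements chosen at random. When nothing left is predictable, the decoder cannot tell the two sides apart. Few removals are of the first kind, so this situation also arises with noticeable probability in the true experiment.

**Step 1: Drawing the partition last.** Consider a *reference experiment*. Draw $Z$, then $r\sim\pi$, then a uniform $r$-subset $R$ of $S$. Finally draw a uniform $z$, and a uniform $P$ subject to $R\subseteq P_z$. Discard the outcome if $|S|<r$.

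Add to $\mathcal G$ the requirement that $|S\cap P_0|$ and $|S\cap P_1|$ are both within $w^{0.6}$ of $w/4$. Its true probability remains at least $0.89$. For each outcome in $\mathcal G$, the ratio of its true probability to its reference probability is
$$2^{-r}\binom{|S|}r\Big/\binom{|S\cap P_z|}r=\big(1\pm O(w^{-0.4})\big)^r=1\pm o(1).$$
It therefore suffices to prove the bound in the reference experiment.

**Step 2: A removal process.** Put $r_0=w^{0.1}$ and $\kappa=w^{-1/2}$. Call a random set $R$ *spread* if $\Pr(K\subseteq R)\le\kappa^{|K|}$ for every set $K$.

Suppose $R$ is spread, $|R|\le r_0$, and $P$ is uniform subject to $R\subseteq P_b$ for a fixed $b$. With $R'$ an independent copy of $R$, the $\chi^2$-divergence of $P$ from uniform is
$$\mathbb E\,2^{|R\cap R'|}-1=\mathbb E\sum_{\emptyset\ne K\subseteq R}\Pr(K\subseteq R')\le(1+\kappa)^{r_0}-1=o(1).\tag{5}$$

The process aborts if $|S|\notin[w/3,2w/3]$, which has probability $o(1)$. Otherwise, $R$ starts as a uniform $r_0$-subset of $S$. An observer sees $M$, the set $T=S\setminus R$, and the fact that there was no abort. The following two operations alternate until $R$ is empty, and the observer sees every move.

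1. **Forced moves.** Partition the support of the observer's posterior on $R$ greedily, in the manner of [6]. Choose an inclusion-maximal set $K$, possibly empty, such that the remaining sets containing $K$ carry at least a $\kappa^{|K|}$ fraction of the remaining mass. These sets form a part with *core* $K$. Remove them and repeat. Tell the observer which part contains $R$, and move its core from $R$ to $T$ one element at a time.
2. **Random move.** If $R$ is nonempty, move a uniform element of $R$ to $T$.

By maximality of the core, the posterior on $R$ is spread at the end of operation 1. Call this moment a *checkpoint*.

**Claim 3.10.** *The expected number of forced moves is at most $3\gamma\log^2w$.*

*Proof.* Consider the nonnegative potential
$$\Delta=\log\binom{w-|T|}{|R|}-(\text{entropy of the observer's posterior on }R),$$
with $\Delta=0$ after an abort. Given the initial $T$ but not $M$, the initial $R$ is uniform among the $r_0$-subsets of $[w]\setminus T$. So the initial value of $\mathbb E\Delta$ is the information that $M$ adds about $S$, which is at most $\mathbb I(M:S)$.

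Every move lowers the first term of $\Delta$ by $\log((w-|T|)/|R|)$. A random move reveals at most this much information about $R$, so it does not increase $\Delta$ in expectation.

Operation 1 lowers the expected posterior entropy by the entropy of the part's index. Let part $j$ have mass $p_j$ and core $K_j$, and let $x_j$ be the mass remaining just before it is formed. Then $p_j\ge\kappa^{|K_j|}x_j$. Only the last part can have an empty core. Let $x$ be the mass of such a part, or 0 if there is none. Then
$$\sum_jp_j\ln\frac1{x_j}\le\int_x^1\ln\frac1y\,dy+x\ln\frac1x=1-x\le\mathbb E|K|.$$
So the index has entropy at most $(\log(1/\kappa)+2)\,\mathbb E|K|$.

Meanwhile, the first term of $\Delta$ falls by at least $|K|\log(w/(3r_0))$. Hence operation 1 lowers $\Delta$ by at least $\frac13\log w\cdot\mathbb E|K|$ in expectation. Summing over the process proves the claim. ∎

**Step 3: Stopping at a random size.** Draw $r\sim\pi$ independently of the process. Charge $\ln(u/(u-r))$ for each forced move made when $|R|=u>r$. For every $u$,
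$$\sum_{r<u}\pi(r)\ln\frac u{u-r}\le O\Big(\frac1{\log w}\Big)\sum_{r=1}^{u-1}\frac1r\ln\frac u{u-r}=O\Big(\frac1{\log w}\Big).$$
By Claim 3.10, the expected total charge is $O(\gamma\log w)$. So the charge is at most some $\beta=O(\gamma\log w)$ with probability at least $0.99$.

Unless the process aborts, it has a checkpoint with $|R|=r$ or makes a forced move at that size. The latter has probability at most $3\gamma\log^2w\cdot\max_r\pi(r)=o(1)$. Call the run *successful* if this checkpoint exists and the charge is at most $\beta$. A run is successful with probability at least $0.98$.

Stop at this checkpoint, or set $R=\emptyset$ if there is none. Then draw a uniform $z$, and a uniform $P$ subject to $R\subseteq P_z$. We apply (5) twice.

- Given the observer's view at the checkpoint, $R$ is spread. So $P$ is $o(1)$-close to uniform for either value of $z$. Hence $\hat z(M,P,T)\ne z$ with probability at least $1/2-o(1)$.
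- Given $Z$, the set $R$ is empty or lies inside a uniform $r_0$-subset of a set of size at least $w/3$. So it is spread under this conditioning as well. Hence $(Z,P)$ is $o(1)$-close to its true distribution, and $\mathcal G$ has probability at least $0.89-o(1)$.

Thus, with probability at least $1/3$, the run is successful, $\mathcal G$ holds, and the decoder is wrong.

**Step 4: Comparing with the reference experiment.** Fix $Z$ with no abort, a size $r$, and an $r$-set $R^*\subseteq S$. Until $|R|$ reaches $r$, follow the quantity
$$\mathbf 1[R^*\subseteq R]\cdot e^{-(\text{charge so far})}\Big/\binom{|R|}r.$$
Its initial expectation is $1/\binom{|S|}r$. A move at size $u$ divides the binomial coefficient by $u/(u-r)$. For a random move, this is offset by the probability $(u-r)/u$ that $R^*$ survives. For a forced move, it is offset by the charge. The quantity is therefore a supermartingale, and
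$$\Pr(\text{the run is successful and }R=R^*\mid Z,r)\le e^\beta\Big/\binom{|S|}r.$$

Given $(Z,r,R)$, both experiments draw $z$ and $P$ in the same way. So, in the reference experiment, $\mathcal G$ holds and the decoder is wrong with probability at least $e^{-\beta}/3=w^{-O(\gamma)}$. This proves Lemma 3.9, and with it Theorem 2. ∎

**Remark 3.11.** The lower bound allows free access to random bits, and our streams insert and delete each edge at most once. It applies to algorithms that output the value of a minimum cut or its edges. We make no claim about algorithms that output only the vertex partition.
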